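\documentclass[aps,pra,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{algo}{Algorithm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Global convergence of quantum Boltzmann machine learning of ground-state energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum Boltzmann machine approximates the ground-state energy of a Hamiltonian by minimizing the energy of a parameterized thermal state. This objective is non-convex, and stochastic gradient descent on it was known only to reach an approximate stationary point. We prove that the same algorithm, without regularization and from an arbitrary initial point, reaches the ground-state energy itself in three settings. For every Ising Hamiltonian in a uniform transverse field, on any graph, it does so with polynomially many thermal-state samples. The same holds for every local Hamiltonian after an explicit coupling to auxiliary qubits. For almost every two-local Hamiltonian on a large lattice, it succeeds with every two-local machine that can approach the ground-state energy at all, although here we do not bound the dependence on system size. The proofs show that training drives the energy variance to zero at a polynomial rate, and that quantum fluctuations prevent this from happening unless the parameters align with the target Hamiltonian.
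\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Ground-state energies are the starting point of many calculations in quantum chemistry and condensed-matter physics, and computing them is QMA-hard in general~\cite{KKR}. Variational methods approach the problem by minimizing the energy over a parameterized family of trial states. For such a method to succeed, the family has to contain a state of nearly minimal energy, and the optimizer has to find that state.

For parameterized quantum circuits, the second requirement is a serious obstacle. Gradients can be exponentially small~\cite{McClean}, shallow circuits can have many poor local minima~\cite{AK}, and training is NP-hard~\cite{BK}, even if one asks only for a local minimizer~\cite{Koh}. General theorems on global convergence of gradient descent either use a number of parameters that grows with the dimension of the accessible Hilbert space~\cite{YCW} or assume a gradient-domination inequality~\cite{Yao}.

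Quantum Boltzmann machines (QBMs)~\cite{Amin,KW} use thermal states as trial states. Patel, Koch, Patel, and Wilde~\cite{PKPW} proposed them for ground-state energy estimation. They constructed an unbiased estimator of the energy gradient and proved that stochastic gradient descent (SGD) with this estimator, which they called QBM-GSE, finds an $\eps$-stationary point from polynomially many thermal-state samples. In view of non-convexity they regarded this as essentially the best possible guarantee, and they left open whether the landscape has barren plateaus. Later work added natural gradients~\cite{PW} and a richer ansatz~\cite{MPW}. Global convergence is known for the convex relative-entropy objective~\cite{CB}. To our knowledge, no result relates the energy that QBM-GSE finds to the ground-state energy.

The classical version of the problem gives reason for pessimism. Minimizing an expected cost over an exponential family is the softmax policy-gradient problem, which has exponentially flat plateaus around suboptimal configurations~\cite{Mei}. Gradient descent can converge to such a configuration even when the cost is a linear combination of the features~\cite{Lin}. The work closest to ours is that of Caramanis, Fotakis, Kalavasis, Kontonis, and Tzamos~\cite{Caramanis}, who obtain polynomial convergence for classical combinatorial problems, given samples from the model. They do so by adding an entropy regularizer to the objective and mixing a high-temperature distribution into the model. We show that in the quantum problem, non-commutativity can make both changes unnecessary.

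\section{Summary of main results}

Our main finding is that QBM-GSE is a \emph{global} optimizer for large classes of Hamiltonians. We keep the objective, gradient estimator, and learning rate of~\cite{PKPW}, and change only the numbers of iterations and measurement shots.

Consider $n\ge2$ qubits and linearly independent generators $G_1,\dots,G_J$. Each generator is a non-identity Pauli string or, more generally, a convex combination of such strings with signs. For $\theta\in\mathbb{R}^J$, let
\begin{equation}
G(\theta)\coloneqq\sum_{j=1}^J\theta_jG_j,\qquad
\rho(\theta)\coloneqq\frac{e^{-G(\theta)}}{\Tr[e^{-G(\theta)}]},\qquad
f(\theta)\coloneqq\Tr[H\rho(\theta)].
\end{equation}
Write $E_0=E_0(H)$ for the smallest eigenvalue of $H$. As in~\cite{PKPW}, copies of $\rho(\theta)$ are assumed to be available, and the cost is the number of copies used.

Stationarity alone carries no information about $E_0$. Indeed, a uniformly random point of a sufficiently large cube is $\eps$-stationary in expectation, whatever $H$ is, and choosing it takes no samples (Proposition~\ref{prop:free}). We therefore ask for an iterate with $f(\theta)\le E_0+\eps$. We prove that QBM-GSE produces one, from every initial point, in the following cases.
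\begin{enumerate}
\item \emph{Transverse-field Ising models} (Theorem~\ref{thm:ising}). The machine has trainable Ising couplings and one trainable transverse field, as in the fully visible example of~\cite[Section~IV\,A]{Amin}. Every Hamiltonian of this form with an inverse-polynomial or stronger field is optimized with polynomially many samples. There is no assumption on the graph, the signs of the couplings, or the spectral gap.
\item \emph{Arbitrary local Hamiltonians} (Theorem~\ref{thm:all}). An explicit coupling to auxiliary qubits, which preserves $E_0$ up to a known shift and an error $\eps$, makes the sample complexity polynomial. The machine has one parameter for each Pauli term.
\item \emph{Generic two-local Hamiltonians} (Theorem~\ref{thm:generic}). For almost every such $H$, without auxiliary qubits, every two-local machine with $\inf_\theta f(\theta)=E_0$ is trained successfully. The cost is polynomial in $\eps^{-1}$, with a constant depending on the instance.
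\end{enumerate}
All three follow from one convergence theorem (Theorem~\ref{thm:main}), whose cost is polynomial in a condition number $\kappa$. In the first two cases, our bounds on $\kappa$ also rule out barren plateaus.

The next three sections explain the argument and state the theorems. The appendices contain complete proofs.

\section{Gradient and energy variance}\label{sec:grad}

Suppose that $H=G(h)$ for some $h\in\mathbb{R}^J$, and rescale $H$ so that $\|h\|=1$. Theorem~\ref{thm:generic} shows that, for generic two-local Hamiltonians, a two-local machine cannot approach $E_0$ without such an $h$. Let
\begin{equation}
\nu(\theta)^2\coloneqq\Tr[(H-f(\theta))^2\rho(\theta)]
\end{equation}
be the energy variance of the trial state.

The gradient formula of~\cite{PKPW} can be written as $\nabla f=-Fh$, where $F=F(\theta)\ge0$ is the Kubo--Mori information matrix. We use two bounds on $F$:
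\begin{equation}\label{eq:two}
h\cdot Fh\ \ge\ \frac{\nu(\theta)^2}{1+\|G(\theta)\|},\qquad\qquad \theta\cdot F\theta\ \le\ n^2.
\end{equation}
The first is a simple form of the Falk--Bruch inequality~\cite{FB}. It holds because the Fourier transform $\tanh(\omega/2)/(\omega/2)$ of the high-peak-tent density of~\cite{PKPW} decays only as $1/|\omega|$. Quantum fluctuations therefore remain visible in the gradient at low temperature. The second is a bound on the heat capacity, of the kind studied in~\cite{RW}.

By the second bound, SGD moves on average toward a distant point $\beta h$, up to small errors. By the first, this progress is substantial whenever $\nu$ is not small. Since the total progress is limited, the energy variance must be small at most iterations, for every $H=G(h)$. Comparison with a distant point is a familiar device in the analysis of logistic regression~\cite{JT}, and the classical identity $-h\cdot\nabla f=\nu^2$ is used in~\cite{Caramanis}.

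\section{Condition number of the landscape}

Small energy variance means that the trial state is close to being an eigenstate of $H$. The following quantity measures how strongly this constrains the parameters.

\begin{definition}[Condition Number]\label{def:kappa}
Let $H=G(h)$ with $\|h\|=1$. The condition number is the smallest $\kappa\in[1,\infty]$ such that
\begin{equation}\label{eq:kappa}
\|\theta-(h\cdot\theta)h\|\le\kappa\,\nu(\theta)\,\|\theta\|\qquad\text{for all }\theta\in\mathbb{R}^J.
\end{equation}
\end{definition}

This is a quantitative form of the idea that an eigenstate determines its Hamiltonian, as in the Hohenberg--Kohn theorem~\cite{HK} and the work of Qi and Ranard~\cite{QR}. Combining \eqref{eq:two} and \eqref{eq:kappa} gives the pointwise bound
\begin{equation}\label{eq:nobp}
\|\nabla f(\theta)\|\ \ge\ \frac{\sin^2\angle(\theta,h)}{\kappa^2\,(1+\sqrt J\,\|\theta\|)}.
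\end{equation}
If $\kappa$ is polynomial, the gradient is thus at least inverse polynomial at every polynomially bounded $\theta$ outside a narrow cone around $\pm h$.

Classical machines behave differently. Take the generators $Z_1,Z_2$ and $H\propto Z_1+2Z_2$. At $\theta=(-r,r)$ the state is concentrated on an excited configuration, and both $\nu^2$ and $\|\nabla f\|$ are $O(e^{-2r})$. Hence $\kappa=\infty$, and exact gradient descent needs $e^{\Omega(r)}$ steps to leave this plateau.

\section{Training algorithm and its guarantees}

Let $L\coloneqq\|h\|_1\in[1,\sqrt J]$. We recall the algorithm of~\cite[Algorithms~1--4]{PKPW}.

\begin{algo}[QBM-GSE]
Fix positive integers $M,N$ and a point $\theta^{(0)}\in\mathbb{R}^J$, and set $\eta\coloneqq1/(8JL)$. For $m=0,\dots,M-1$:
\begin{enumerate}
\item Compute an unbiased estimate $\overline g$ of $\nabla f(\theta^{(m)})$ with the quantum Boltzmann gradient estimator, using $N$ shots for each of the two terms of each partial derivative.
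\item Set $\theta^{(m+1)}\coloneqq\theta^{(m)}-\eta\,\overline g$.
\end{enumerate}
Return an estimate of $\min_{m<M}f(\theta^{(m)})$.
\end{algo}

Training uses $3JNM$ copies of thermal states. The final estimate, to within $\eps$ and with failure probability $\delta$, takes a further $O(MJ\eps^{-2}\ln(2M/\delta))$ copies by Hoeffding's inequality. We say that the algorithm \emph{reaches accuracy $\eps$} if $\min_{m<M}f(\theta^{(m)})\le E_0+\eps$. Define
\begin{equation}
q\coloneqq1-\|H\|^2/L^2.
\end{equation}
This number bounds the shot noise from below, and it is positive whenever two Pauli terms of $H$ anticommute.

\begin{theorem}\label{thm:main}
Let $H=G(h)$ with $\|h\|=1$, let $\theta^{(0)}\in\mathbb{R}^J$, and let $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $M\ge1024Jn^4N^3+16JN\|\theta^{(0)}\|^2$, then with probability at least $1-\delta$,
\begin{equation}
\frac1M\sum_{m<M}\nu(\theta^{(m)})^2\le\frac{10J}{N\delta^{3/2}}\qquad\text{and}\qquad\max_{m\le M}\|\theta^{(m)}\|^2\le\frac{M}{JN\delta}.
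\end{equation}
\item[(b)] If $\kappa<\infty$, $q>0$, and
\begin{equation}\label{eq:NM}
N\ge\frac{64000\,J^2\kappa^2}{q\,\eps^2\delta^{9/2}},\qquad
M\ge1024Jn^4N^3+\frac{3200\,J^2N}{q\,\delta^2}\left(\frac{3n}{\eps}+\|\theta^{(0)}\|\right)^{2},
\end{equation}
then QBM-GSE reaches accuracy $\eps$ with probability at least $1-3\delta$.
\end{enumerate}
\end{theorem}

In the next three theorems, $\eps,\delta\in(0,1)$, the initial point is arbitrary, and accuracy refers to the Hamiltonian before rescaling. We write $Z_A\coloneqq\prod_{i\in A}Z_i$.

\begin{theorem}\label{thm:ising}
Fix $k$, and let $\mathcal F$ be a family of non-empty subsets of $[n]$ of size at most $k$. Use the generators $-\frac1n\sum_iX_i$ and $Z_A$ for $A\in\mathcal F$. For every
\begin{equation}
H=-\Gamma\sum_{i=1}^nX_i+\sum_{A\in\mathcal F}w_AZ_A,\qquad\Gamma>0,\quad\max_A|w_A|=1,
\end{equation}
QBM-GSE reaches accuracy $\eps$ with probability at least $1-\delta$, using a number of samples polynomial in $n$, $\Gamma$, $\Gamma^{-1}$, $\eps^{-1}$, $\delta^{-1}$, and $\|\theta^{(0)}\|$.
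\end{theorem}

A field $\Gamma=\eps/n$ changes $E_0$ by at most $\eps$, so this covers classical problems such as Max-Cut.

\begin{theorem}\label{thm:all}
Let $H=\sum_{j=1}^K\alpha_jP_j$, where the $P_j$ are non-identity Pauli strings of weight at most $k$ and $\eps/K\le|\alpha_j|\le1$. There are an explicit number $c$ and an explicit Hamiltonian $\widetilde H$ on $n+2K+1$ qubits such that
\begin{equation}
|E_0(\widetilde H)+c-E_0(H)|\le\eps.
\end{equation}
The Hamiltonian $\widetilde H$ is a combination, with coefficients bounded by $\operatorname{poly}(K,\eps^{-1})$, of $5K+2$ Pauli strings of weight at most $k+3$ that do not depend on $\alpha$. With these strings as generators, QBM-GSE reaches accuracy $\eps$ on $\widetilde H$ with probability at least $1-\delta$, using a number of samples polynomial in $n$, $K$, $\eps^{-1}$, $\delta^{-1}$, and $\|\theta^{(0)}\|$.
\end{theorem}

The lower bound on $|\alpha_j|$ is no restriction, since enforcing it changes $H$ by at most $\eps$ in norm.

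\begin{theorem}\label{thm:generic}
There is an absolute constant $n_0$ such that the following holds. Take a graph on $n\ge n_0$ qubits that contains a path through all vertices, such as a rectangular lattice or the complete graph. Let $\mathcal V$ be the real span of the non-identity Pauli strings supported on its edges. For Lebesgue-almost every $H\in\mathcal V$, every QBM with two-local generators satisfies one of the following:
\begin{enumerate}
\item[(i)] $H$ is not in the span of the generators, and $\inf_\theta f(\theta)>E_0$.
\item[(ii)] $H$ is in the span of the generators, $\kappa<\infty$, and $q>0$. Hence QBM-GSE reaches every accuracy $\eps$, at the cost given by Theorem~\ref{thm:main}(b).
\end{enumerate}
\end{theorem}

\section{Discussion}

These results concern the optimizer. Like those of~\cite{PKPW,CB,Caramanis}, they count samples from the model and leave out the cost of preparing them. Theorems~\ref{thm:ising} and~\ref{thm:all} include NP-hard and QMA-hard problems, so this preparation cannot be expected to be efficient in general. For these families, the theorems show that non-convexity adds only a polynomial overhead to it.

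A user who knows $h$ could prepare $\rho(\beta h)$ directly for large $\beta$. The content of the theorems is that plain SGD, guided only by noisy gradients, finds this direction instead of settling on a plateau. Definition~\ref{def:kappa} also shows that it has no alternative. Since $\nu^2\le2\|H\|(f-E_0)$, every $\theta\ne0$ satisfies
\begin{equation}
\sin^2\angle(\theta,h)\le2\kappa^2\|H\|\,(f(\theta)-E_0).
\end{equation}
At sufficiently high precision, a successful machine therefore prepares a thermal state of a small perturbation of $H$. The regime proposed in~\cite{PKPW}, in which $G(\theta)$ is much easier to thermalize than $H$, is more plausible at coarser precision or for Hamiltonians of special structure.

\section{Conclusion and outlook}

We have shown that SGD on the energy of a QBM converges globally, at a cost governed by one condition number. This number is polynomial for transverse-field Ising models and for an encoding of every local Hamiltonian, and it is finite for generic two-local Hamiltonians.

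The main remaining question is whether $\kappa$ is polynomial with high probability for random lattice Hamiltonians. Our proof of Theorem~\ref{thm:generic} gives no such bound. It would also be useful to lower the degrees of our polynomials, to control the last iterate in place of the best one, and to understand training when $H$ is far from the span of the generators.

\appendix

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Since $\|G_j\|\le1$, we have $\|G(u)\|\le\|u\|_1\le\sqrt J\|u\|$. Expectations $\langle A\rangle$ and variances $\Var(A)$ are taken in $\rho(\theta)$. For a bit string $x$, the string $x^A$ is obtained by flipping the bits in $A$, and $x^i\coloneqq x^{\{i\}}$.

The variance $\nu^2$ is a weighted average of $\|(H-f)\psi\|^2$ over an eigenbasis of $G(\theta)$. Hence, for every $\theta$,
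\begin{equation}\label{eq:vec}
\text{some unit eigenvector $\psi$ of $G(\theta)$ satisfies }\|(H-f(\theta))\psi\|\le\nu(\theta).
\end{equation}

\subsection{Standard results}

We use two maximal inequalities. A non-negative supermartingale $W_m$ satisfies $\Pr[\max_mW_m\ge a]\le\E[W_0]/a$ (Ville). A martingale with $Y_0=0$ satisfies $\Pr[\max_{m\le T}|Y_m|\ge a]\le\E[Y_T^2]/a^2$ (Kolmogorov). We also need the following standard estimate.

\begin{lemma}[Hitting Time]\label{lem:hit}
Let $Y_m$ be a martingale with $Y_0=0$ whose increments have modulus at most one and conditional variance at least $v>0$. For $a,T>0$,
\begin{equation}
\Pr[Y_m<a\text{ for all }m\le T]\le3(a+1)/\sqrt{vT}.
\end{equation}
\end{lemma}

\begin{proof}
Put $r\coloneqq\sqrt{vT}$. We may assume that $r\ge1$. Let $\tau$ be the exit time from $(-r,a)$. The stopped martingale has mean zero and lies in $[-r-1,a+1]$, so its second moment is at most $(r+1)(a+1)$. Thus $v\,\E[\tau]\le(r+1)(a+1)$, and $\Pr[\tau>T]\le2(a+1)/r$. Since $\E[Y_\tau]=0$, we also have $\Pr[Y_\tau\le-r]\le(a+1)/r$.
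\end{proof}

\subsection{Gradient formula and estimator}\label{app:est}

Let $G(\theta)$ have eigenvalues $g_a$, with thermal weights $p_a$. In its eigenbasis, the belief-propagation channel $\Phi_\theta$~\cite{Hastings} multiplies the $(a,b)$ entry of a matrix by
\begin{equation}
t_{ab}\coloneqq\frac{\tanh((g_a-g_b)/2)}{(g_a-g_b)/2},
\end{equation}
with $t_{ab}=1$ if $g_a=g_b$. By~\cite[Appendix~B\,3]{PKPW}, every fixed Hermitian $A$ satisfies
\begin{equation}\label{eq:source}
\partial_j\langle A\rangle=-\tfrac12\langle\{A,\Phi_\theta(G_j)\}\rangle+\langle A\rangle\langle G_j\rangle.
\end{equation}

For $A=H$, the estimator of~\cite[Algorithms~1--3]{PKPW} estimates each of the two terms, without bias, by an average of $N$ variables with values $\pm L$. All shots are independent. A shot uses one copy of $\rho(\theta)$ for the first term and two copies for the second. If a generator is a convex combination of signed Pauli strings, one of them is drawn afresh in each shot, which preserves these properties by linearity. Both terms have modulus at most $\|H\|$, so each shot has variance between $qL^2$ and $L^2$.

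\section{Justification for the convergence theorem}

\subsection{Organization}

Section~\ref{app:km} proves the bounds in \eqref{eq:two}. Sections~\ref{app:var} and~\ref{app:conv} prove the two parts of Theorem~\ref{thm:main}. The bounds on $\kappa$ that give Theorems~\ref{thm:ising}--\ref{thm:generic} are in Appendix~\ref{app:kappa}.

\subsection{Bounds on the gradient}\label{app:km}

For Hermitian $A$ and $B$, define the positive semi-definite symmetric form
\begin{equation}
(A,B)\coloneqq\sum_{a,b}\frac{p_a+p_b}{2}\,t_{ab}\,(A-\langle A\rangle)_{ba}(B-\langle B\rangle)_{ab},
\end{equation}
and set $F_{ij}\coloneqq(G_i,G_j)$. Equation~\eqref{eq:source} says that $\partial_j\langle A\rangle=-(A,G_j)$. In particular, $\nabla f=-Fh$ when $H=G(h)$.

\begin{lemma}[Bounds on the Information Matrix]\label{lem:F}
For all $\theta$ and all Hermitian $A$,
\begin{equation}
\frac{\Var(A)}{1+\|G(\theta)\|}\le(A,A)\le\Var(A),\qquad\|F\|\le J,\qquad\theta\cdot F\theta\le n^2.
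\end{equation}
\end{lemma}

\begin{proof}
Replacing $t_{ab}$ by one turns $(A,A)$ into $\Var(A)$. For $x>0$ we have $1/(1+x)\le\tanh(x)/x\le1$, where the first inequality is equivalent to $e^{2x}\ge1+2x$. Since $|g_a-g_b|/2\le\|G(\theta)\|$, the first claim follows. It gives $\|F\|\le\Tr F\le J$. Finally, $g_a$ and $\ln(1/p_a)$ differ by a constant, and $\ln^2$ is concave on $[e,\infty)$. Therefore, for $n\ge2$,
\begin{equation}
\theta\cdot F\theta\le\Var(G(\theta))\le\sum_ap_a\ln^2(e+1/p_a)\le\ln^2(e+2^n)\le n^2.\qedhere
\end{equation}
\end{proof}

\begin{proposition}[Stationary Points Without Samples]\label{prop:free}
Let $H$ be any Hamiltonian, and let $\theta$ be uniform on $[-r,r]^J$. Then $\E\|\nabla f(\theta)\|^2\le J\|H\|^2/r$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $|\partial_jf|^2\le(H,H)F_{jj}\le\|H\|^2F_{jj}$. The integral of $F_{jj}=-\partial_j\langle G_j\rangle$ over $\theta_j$ is at most two, so $\E[F_{jj}]\le1/r$.
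\end{proof}

\subsection{Decay of the energy variance}\label{app:var}

Write the update as
\begin{equation}\label{eq:update}
\theta^{(m+1)}=\theta^{(m)}+\eta F(\theta^{(m)})h+\xi^{(m)}.
\end{equation}
By Section~\ref{app:est}, given the past, the components of $\xi^{(m)}$ are independent and centered, have modulus at most $4\eta L=1/(2J)$, and have variance in $[q\sigma^2,\sigma^2]$, where
\begin{equation}
\sigma^2\coloneqq\frac{2\eta^2L^2}{N}=\frac1{32J^2N}.
\end{equation}
Let $\phi_m\coloneqq h\cdot F(\theta^{(m)})h\ge0$, and let $\E_m$ denote expectation given $\theta^{(0)},\dots,\theta^{(m)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Define $\beta>0$ by $\beta^2\coloneqq2MJ\sigma^2=M/(16JN)$. The assumption on $M$ gives $\beta\ge8n^2N$ and $\beta\ge\|\theta^{(0)}\|$. At $\theta=\theta^{(m)}$, Lemma~\ref{lem:F} and the Cauchy--Schwarz inequality give
\begin{equation}
2\,\theta\cdot Fh\le2n\sqrt{\phi_m}\le\frac{\beta\phi_m}2+\frac{2n^2}\beta,\qquad
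\eta\|Fh\|^2\le\eta J\phi_m\le\frac{\beta\phi_m}2.
\end{equation}
Consequently,
\begin{align}
\E_m\|\theta^{(m+1)}-\beta h\|^2-\|\theta^{(m)}-\beta h\|^2
&\le2\eta\,\theta\cdot Fh-2\eta\beta\phi_m+\eta^2\|Fh\|^2+J\sigma^2\\
&\le-\eta\beta\phi_m+2\eta n^2/\beta+J\sigma^2\\
&\le-\eta\beta\phi_m+\beta^2/M.
\end{align}
The last line uses $2\eta n^2/\beta\le J\sigma^2$, which follows from $\beta\ge8n^2N$. Thus
\begin{equation}
W_m\coloneqq\|\theta^{(m)}-\beta h\|^2+\Big(1-\frac mM\Big)\beta^2+\eta\beta\sum_{i<m}\phi_i,\qquad0\le m\le M,
\end{equation}
is a non-negative supermartingale with $W_0\le5\beta^2$. By Ville's inequality, with probability at least $1-\delta$ we have $W_m\le5\beta^2/\delta$ for all $m$.

On this event, $\|\theta^{(m)}\|\le(1+\sqrt5)\beta/\sqrt\delta$, which proves the bound on the iterates. It also gives $1+\|G(\theta^{(m)})\|\le4\beta\sqrt{J/\delta}$. Moreover, $\sum_{m<M}\phi_m\le5\beta/(\eta\delta)$. Lemma~\ref{lem:F} now yields
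\begin{equation}
\sum_{m<M}\nu(\theta^{(m)})^2\le\frac{20\beta^2\sqrt J}{\eta\,\delta^{3/2}}=\frac{10L\sqrt J\,M}{N\delta^{3/2}}\le\frac{10JM}{N\delta^{3/2}}.\qedhere
\end{equation}
\end{proof}

\subsection{Convergence to the ground-state energy}\label{app:conv}

When $\nu$ is small, $G(\theta)$ is close to $(h\cdot\theta)H$, so $h\cdot\theta$ acts as an inverse temperature. We show that a large value suffices, and then that large values occur often.

\begin{lemma}[From Variance to Energy]\label{lem:energy}
If $\nu(\theta)\le\eps/(8\sqrt J\kappa)$ and $h\cdot\theta\ge2n/\eps$, then $f(\theta)\le E_0+\eps$.
\end{lemma}

\begin{proof}
Let $b\coloneqq h\cdot\theta$. By \eqref{eq:kappa}, $\|\theta-bh\|\le\eps\|\theta\|/(8\sqrt J)$. Hence $\|\theta\|\le2b$ and $\|G(\theta)-bH\|\le b\eps/4$. The Gibbs variational principle gives $\langle G(\theta)\rangle\le E_0(G(\theta))+n\ln2$. It follows that $bf(\theta)\le bE_0+b\eps/2+n\le b(E_0+\eps)$.
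\end{proof}

\begin{lemma}[Time Spent at Low Temperature]\label{lem:cold}
Under \eqref{eq:NM}, with probability at least $1-2\delta$, more than $q\delta^3M/100$ indices $m<M$ satisfy $h\cdot\theta^{(m)}\ge2n/\eps$.
\end{lemma}

\begin{proof}
The martingale $Y_m\coloneqq\sum_{i<m}h\cdot\xi^{(i)}$ has increments of modulus at most one and conditional variance in $[q\sigma^2,\sigma^2]$. Since $\phi_i\ge0$, \eqref{eq:update} gives $h\cdot\theta^{(m)}\ge Y_m-\|\theta^{(0)}\|$. Put $\Lambda\coloneqq\delta\sigma\sqrt{qM}/10$. By \eqref{eq:NM}, $\Lambda\ge2n/\eps+\|\theta^{(0)}\|+1$.

Let $\tau$ be the first time at which $Y_m\ge2\Lambda-1$. By Lemma~\ref{lem:hit},
\begin{equation}
\Pr[\tau>M/2]\le\frac{6\Lambda}{\sigma\sqrt{qM/2}}<\delta.
\end{equation}
Let $T\coloneqq\lfloor\delta\Lambda^2/\sigma^2\rfloor=\lfloor q\delta^3M/100\rfloor$. Given the history up to $\tau\le M/2$, Kolmogorov's inequality shows that $Y_{\tau+i}\ge Y_\tau-\Lambda$ for all $0\le i\le T$, except with probability $T\sigma^2/\Lambda^2\le\delta$. At these $T+1$ indices, all less than $M$, we have $h\cdot\theta^{(m)}\ge\Lambda-1-\|\theta^{(0)}\|\ge2n/\eps$.
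\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Condition \eqref{eq:NM} implies the hypothesis of part (a). On the event of part (a), the number of indices $m<M$ with $\nu(\theta^{(m)})>\eps/(8\sqrt J\kappa)$ is at most
\begin{equation}
\frac{640J^2\kappa^2M}{N\eps^2\delta^{3/2}}\le\frac{q\delta^3M}{100}.
\end{equation}
If the event of Lemma~\ref{lem:cold} also occurs, some iterate satisfies both hypotheses of Lemma~\ref{lem:energy}.
\end{proof}

\section{Bounds on the condition number}\label{app:kappa}

To bound $q$, note that if Pauli strings $P,P'$ anticommute and $a,b>0$, then
\begin{equation}\label{eq:anti}
\|aP\pm bP'\|=\sqrt{a^2+b^2}\le a+b-\tfrac12\min\{a,b\}.
\end{equation}

\subsection{Transverse-field Ising models}

Let $G_1=-\frac1n\sum_iX_i$. After rescaling, $H=h_1G_1+D$, with $h_1\in(0,1)$ and $D$ diagonal. The idea is that a thermal state of small energy variance must give comparable weights to neighboring bit strings.

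\begin{proposition}[Condition Number of Ising Models]\label{prop:ising}
In the setting of Theorem~\ref{thm:ising},
\begin{equation}
\kappa\le\frac6{h_1}\left(\frac{4nJ^{3/2}}{h_1}\right)^k.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\theta$, and set $t\coloneqq\theta_1/h_1$ and $u\coloneqq\theta-th$. Then $U\coloneqq G(u)=\sum_Au_AZ_A$ is diagonal, $|t|\le\|\theta\|/h_1$, and $\|u\|\le2\|\theta\|/h_1$. The left-hand side of \eqref{eq:kappa} is at most $\|u\|$.

Let $S\coloneqq\rho(\theta)^{1/2}$, so that $\|S\|_2=1$ and $\|(H-f)S\|_2=\nu$. Since $S$ commutes with $tH+U$,
\begin{equation}\label{eq:US}
\|[U,S]\|_2=|t|\,\|[H,S]\|_2\le2|t|\nu.
\end{equation}
If $\theta_1\ge0$, the off-diagonal entries of $-G(\theta)$ are non-negative, and hence so are all entries $S(x,y)$. If $\theta_1<0$, conjugation by $Z^{\otimes n}$ shows that $(-1)^{|x|+|y|}S(x,y)\ge0$. In both cases, $S(x^1,y),\dots,S(x^n,y)$ have a common sign. Let $a(x,y)$ and $e(x,y)$ be the moduli of the entries of $S$ and $(H-f)S$. The $(x,y)$ entry of the latter is $(D(x)-f)S(x,y)-\frac{h_1}n\sum_iS(x^i,y)$, and $|D(x)-f|\le2\sqrt J$. Therefore
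\begin{equation}\label{eq:harnack}
a(x^i,y)\le\frac n{h_1}\Big(2\sqrt J\,a(x,y)+e(x,y)\Big)\qquad\text{for all }i,x,y.
\end{equation}

For a real function $w(x,y)$, define
\begin{equation}
\|w\|_a^2\coloneqq\sum_{x,y}w(x,y)^2a(x,y)^2,\qquad\Xi(w)\coloneqq\|w\|_a+\nu\|w\|_\infty,
\end{equation}
and $\Delta_iw(x,y)\coloneqq\frac12(w(x,y)-w(x^i,y))$. Substituting $x\to x^i$ in the second term of $\Delta_iw$ and using \eqref{eq:harnack}, we find that
\begin{equation}
\|\Delta_iw\|_a\le\frac12\|w\|_a+\frac n{2h_1}\Big(2\sqrt J\,\|w\|_a+\nu\|w\|_\infty\Big).
\end{equation}
Also $\|\Delta_iw\|_\infty\le\|w\|_\infty$. Hence $\Xi(\Delta_iw)\le C\,\Xi(w)$, where $C\coloneqq2n\sqrt J/h_1$.

Now take $w(x,y)=U(x)-U(y)$. By \eqref{eq:US},
\begin{equation}
\Xi(w)\le2|t|\nu+2\sqrt J\|u\|\nu\le6\sqrt J\,\|\theta\|\nu/h_1.
\end{equation}
Choose $A\in\mathcal F$ to maximize $(2J)^{|A|}|u_A|$. Then $\|u\|\le\sqrt J(2J)^{k-1}|u_A|$, and $|u_{A'}|\le|u_A|/(2J)$ for every $A'\supsetneq A$. It follows that
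\begin{equation}
\Big(\prod_{i\in A}\Delta_i\Big)w=\sum_{A'\supseteq A}u_{A'}Z_{A'}(x)
\end{equation}
has modulus at least $|u_A|/2$ everywhere. Since $\sum a^2=1$, we obtain $|u_A|\le2C^k\Xi(w)$. Combining these bounds gives $\|u\|\le6(2JC)^k\|\theta\|\nu/h_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Before rescaling, the coefficient vector is $(n\Gamma,w)$, whose norm lies between $1$ and $n\Gamma+J$. We have $J\le n^k+1$ and $h_1\ge\min\{1,\Gamma\}/\sqrt J$. Apply \eqref{eq:anti} to a term with $|w_A|=1$ and to $\Gamma X_i$ with $i\in A$. This gives $q\ge\min\{1,\Gamma\}/(2(n\Gamma+J))$. The claim follows from Proposition~\ref{prop:ising} and Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Arbitrary local Hamiltonians}

As in perturbative gadgets~\cite{KKR}, we attach auxiliary qubits subject to strong fields. Here the fields give each term of $H$ its own frequencies, so that it can be isolated by Fourier analysis.

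Label the auxiliary qubits $0,\dots,2K$, and set
\begin{equation}
A_j\coloneqq\{0,2j-1,2j\},\qquad Q_j\coloneqq P_j\otimes Z_{A_j},\qquad
T_a\coloneqq\frac{Z_a+X_a}{\sqrt2},\qquad T_a'\coloneqq\frac{Z_a-X_a}{\sqrt2}.
\end{equation}
The operators $T_a$ and $T'_a$ are anticommuting Hermitian unitaries. The $J=5K+2$ generators are the $Q_j$ and the operators $X_a,Z_a$ on the auxiliary qubits.

For $a=0,\dots,2K$ in turn, let $\omega_a$ be the least positive integer such that neither $\omega_a$ nor $2\omega_a$ is a sum of at most five terms $\pm\omega_b$ with $b<a$, repetitions allowed. Then $\omega_a\le2(4K+1)^5+1$. The signed sums $\sum_{a\in A}\pm\omega_a$ with $|A|\le3$ are pairwise distinct, as one sees from the largest index that survives in a difference of two of them. Define
\begin{equation}
\Omega\coloneqq\sum_a\omega_a,\qquad R\coloneqq\sum_a\omega_aT_a,\qquad V\coloneqq\sum_jv_jQ_j,\qquad\widetilde H\coloneqq V-\lambda R,
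\end{equation}
where $v_j\coloneqq2^{3/2}\alpha_j$ and $\lambda\coloneqq2100K^3\Omega^2/\eps$. Note that $\|V\|\le3K$ and $\Omega\ge2K+1$.

\begin{lemma}[Ground-State Energy of the Encoding]\label{lem:enc}
We have $0\le E_0(H)-\lambda\Omega-E_0(\widetilde H)\le9K^2/\lambda$.
\end{lemma}

\begin{proof}
On the subspace where all $T_a=1$, we have $R=\Omega$, and the compression of $V$ is $H$. This gives the first inequality. On the orthogonal complement, $R\le\Omega-2$. Since $E_0(H)\le0$, a unit vector with weight $p$ on the complement gives $\widetilde H+\lambda\Omega$ an expectation of at least
\begin{equation}
E_0(H)+(2\lambda-3K)p-6K\sqrt p\ \ge\ E_0(H)+\lambda p-6K\sqrt p\ \ge\ E_0(H)-9K^2/\lambda.\qedhere
\end{equation}
\end{proof}

\begin{proposition}[Condition Number of the Encoding]\label{prop:enc}
Write $\widetilde H=G(\tilde h)$, and let $\tilde\nu^2\coloneqq\Var(\widetilde H)$. For every $\theta$, the distance from $\theta$ to the line $\mathbb{R}\tilde h$ is at most $64K^2\Omega\sqrt J\,\eps^{-1}\tilde\nu\|\theta\|$.
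\end{proposition}

\begin{proof}
The claim is trivial if $\tilde\nu>K$, so assume that $\tilde\nu\le K$. Write $G=G(\theta)$ as
\begin{equation}
G=t\widetilde H+U+W/\lambda,\qquad U=\sum_a\mu_aT_a,\qquad W=\sum_a\mu'_aT'_a+\sum_ju_jQ_j,
\end{equation}
where $t$ is chosen so that $\mu_0=0$. Let $\Sigma$ be the sum of the moduli of all $\mu_a$, $\mu'_a$, and $u_j$. The distance in question is at most $\Sigma$. We have
\begin{equation}
[G,\widetilde H]=O+[W,V]/\lambda,\qquad O\coloneqq[U,V]+[R,W],\qquad\|O\|\le5\Omega\Sigma.
\end{equation}

Let $E\coloneqq\langle\widetilde H\rangle$, and take $\psi$ as in \eqref{eq:vec}, with $G\psi=g\psi$. Then $[G,\widetilde H]\psi=(G-g)(\widetilde H-E)\psi$, so $\|O\psi\|\le2\|G\|\tilde\nu+6K\Sigma/\lambda$. Also $\|(R+E/\lambda)\psi\|\le4K/\lambda$. For $|s|\le\pi$, the vector $e^{-iRs}\psi$ is therefore within $4\pi K/\lambda$ of $\psi$, up to a phase. It follows that
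\begin{equation}\label{eq:chi}
\|e^{iRs}Oe^{-iRs}\psi\|\le\chi\coloneqq2\|G\|\tilde\nu+65K\Omega\Sigma/\lambda\qquad(|s|\le\pi).
\end{equation}

Decompose $O=\sum_{|A|\le3}O^A$, where $O^A$ anticommutes with $T_a$ for $a\in A$ and commutes with the other $T_a$. Then
\begin{equation}
e^{iRs}O^Ae^{-iRs}=\exp\Big(2is\sum_{a\in A}\omega_aT_a\Big)O^A
\end{equation}
is a trigonometric polynomial in $s$ with $2^{|A|}$ integer frequencies, and different sets $A$ share no frequency. Each Fourier coefficient of the vector in \eqref{eq:chi} has norm at most $\chi$. Hence $\|O^A\psi\|\le2^{|A|}\chi$.

Put $c_{ja}\coloneqq v_j\mu_a+u_j\omega_a$. Since $Z_a=(T_a+T'_a)/\sqrt2$,
\begin{equation}
O=2^{-3/2}\sum_jP_j\otimes\Big[\sum_{a\in A_j}c_{ja}T_a,\ \prod_{a\in A_j}(T_a+T'_a)\Big]+2\sum_a\omega_a\mu'_aT_aT'_a.
\end{equation}
Let $A_j=\{a,b,d\}$. The pair $\{a,b\}$ lies in no other $A_{j'}$, so
\begin{equation}
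O^{\{a,b\}}=-2^{-1/2}P_j\otimes T_dT'_aT'_b\,(c_{ja}T_a+c_{jb}T_b).
\end{equation}
Thus $\|(c_{ja}T_a+c_{jb}T_b)\psi\|\le6\chi$ for each of the three pairs in $A_j$. Adding two of these vectors and subtracting the third gives $|c_{ja}|\le9\chi$ for all $a\in A_j$.

Taking $a=0$ gives $|u_j|\le9\chi$. For the other $a\in A_j$, we then have $|v_j\mu_a|\le9\Omega\chi$, and so $|\mu_a|\le4K\Omega\chi/\eps$. Finally, $O^{\{a\}}$ is the sum of $2\omega_a\mu'_aT_aT'_a$ and at most $K$ terms of norm $2^{-1/2}|c_{ja}|$, which gives $|\mu'_a|\le5K\chi$. Altogether, $\Sigma\le16K^2\Omega\chi/\eps$. By the choice of $\lambda$, the second term of $\chi$ contributes at most $\Sigma/2$ to this bound. Hence $\Sigma\le64K^2\Omega\|G\|\tilde\nu/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $c=\lambda\Omega$ and apply Lemma~\ref{lem:enc}. We have $\sqrt2\lambda\Omega\le\|\tilde h\|_1\le2\lambda\Omega$ and $\|\widetilde H\|\le1.1\lambda\Omega$, so $q\ge1/3$. After rescaling, Proposition~\ref{prop:enc} gives $\kappa\le128K^2\Omega^2\lambda\sqrt J/\eps$. Since $\Omega=O(K^6)$, the claim follows from Theorem~\ref{thm:main}(b).
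\end{proof}

\subsection{Generic two-local Hamiltonians}

Number the qubits along the path in Theorem~\ref{thm:generic}. Let $\mathcal W$ be the complex span of all Pauli strings of weight at most two, including the identity. The \emph{annihilator} of a vector $\psi$ is $\{C\in\mathcal W:C\psi=0\}$.

We need to know that each eigenvector of a generic $H\in\mathcal V$ has a one-dimensional annihilator. Qi and Ranard~\cite{QR} showed that statements of this kind follow from a single example, and they found examples numerically for chains of up to twelve qubits. We follow their strategy and construct a non-Hermitian example for all large $n$. Its kernel vector is concentrated near the following set of strings.

\begin{lemma}[Test Strings]\label{lem:strings}
For all large $n$, there is a set $S$ of non-zero strings in $\{0,1\}^n$ such that:
\begin{enumerate}
\item[(a)] distinct elements of $S\cup\{0\}$ differ in at least nine positions;
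\item[(b)] on any eight positions, every pattern occurs in some element of $S$;
\item[(c)] $S$ is linearly independent over $\mathbb{R}$, and its span contains no bit string outside $S\cup\{0\}$;
\item[(d)] for distinct $x,y\in S$, there is a $j$ with $\sum_{i\ge j}x_i>\sum_{i\ge j}y_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the rows of a uniformly random $m\times n$ binary matrix, with $m=\lceil\ln^2n\rceil$. Property (a) fails with exponentially small probability. Property (b) fails with probability at most $(2n)^8(1-2^{-8})^m=o(1)$. By Lemma~\ref{lem:hit}, property (d) fails with probability $O(m^2/\sqrt n)$.

For (c), a random column lies in a given proper subspace of $\mathbb{R}^m$ with probability at most $1/2$. Hence the first $\lfloor n/2\rfloor$ columns span $\mathbb{R}^m$ with probability $1-o(1)$. In that case, at most $2^m$ vectors $c\in\mathbb{R}^m$ have inner product zero or one with all of these columns. Suppose that $c$ is neither zero nor a standard basis vector. Its inner product with a fresh column lies outside $\{0,1\}$ with probability at least $1/4$. This is clear if $c$ has one non-zero entry. Otherwise, varying two bits in its support produces at least three different values. Thus (c) fails with probability at most $o(1)+2^m(3/4)^{n/2}$.
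\end{proof}

\begin{lemma}[One Example]\label{lem:example}
For all large $n$, some $A\in\mathbb{C}I\oplus\mathcal V_{\mathbb{C}}$ has a one-dimensional kernel, spanned by a vector with a one-dimensional annihilator.
\end{lemma}

\begin{proof}
\emph{Construction.} Consider the diagonal operator $D(z)=w\cdot z+4\sum_{a<n}z_az_{a+1}$. In the variables $s_a=(-1)^{z_a}$, it reads
\begin{equation}
D=\text{const}+\sum_aD_as_a+\sum_{a<n}s_as_{a+1}.
\end{equation}
By (c), the vectors $w\in\mathbb{R}^n$ for which $D$ vanishes on $S$ form a non-empty affine space. On this space, $w\cdot z$ is non-constant for every bit string $z\notin S\cup\{0\}$, which includes the strings of weight one by (a). We can therefore choose $w$ so that $D$ vanishes exactly on $S\cup\{0\}$ and all $D_a\ne0$.

Let $B$ be a linear combination of the following \emph{moves}: the operator $|1\rangle\langle0|$ on qubit $1$, and the operators $|11\rangle\langle00|$, $|01\rangle\langle10|$, and $|11\rangle\langle10|$ on each \emph{link} $\{i,i+1\}$. No move decreases any of the sums $\sum_{i\ge j}z_i$. Thus $B$ is strictly triangular in a suitable order. By (d), a sequence of moves visits $S$ at most once. Give a sequence $z^{(0)}\to\dots\to z^{(r)}$ the weight
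\begin{equation}
\prod_{t=1}^r\frac{-\lambda\langle z^{(t)}|B|z^{(t-1)}\rangle}{D(z^{(t)})}.
\end{equation}
For $x\in S$, let $\gamma_x$ be the total weight of the sequences from $0$ to $x$, with the last denominator omitted.

The number $\gamma_x$ is a non-zero polynomial in the coefficients of $\lambda B$. To see this, let $l$ be the position of the last one in $x$. Apply the move on qubit $1$, followed by the moves $|x_i1\rangle\langle10|$ on $\{i,i+1\}$ for $i=1,\dots,l-1$. These moves lead from $0$ to $x$ and can be applied in no other order, so their monomial has a non-zero coefficient. Fix $B$ with all coefficients non-zero and such that all $\gamma_x\ne0$, except for finitely many $\lambda$.

For such a $\lambda$, let $\widehat D$ be a linear function of $z$ with $\widehat D(x)=\gamma_x$ on $S$, and set $A_\tau\coloneqq D+\tau\widehat D+\lambda B$. For small $\tau\ne0$, this triangular matrix has exactly one zero on its diagonal, at $z=0$. Its kernel is spanned by the vector $\psi_\tau$ obtained by summing the endpoints of all sequences from $0$, with weights computed from $D+\tau\widehat D$. As $\tau\to0$, the vector $\tau\psi_\tau$ converges to
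\begin{equation}
\Psi(\lambda)=\Psi_0+\lambda\Psi_1+\lambda^2\Psi_2+\cdots,\qquad\Psi_0=\sum_{x\in S}|x\rangle,
\end{equation}
the weighted sum of the endpoints of all sequences that start in $S$. This is a polynomial in $\lambda$, annihilated by $D+\lambda B$. By semicontinuity of rank, it suffices to show that its annihilator is one-dimensional for all but finitely many $\lambda$.

Suppose otherwise. Then $C(\lambda)\Psi(\lambda)=0$ has a polynomial solution $C(\lambda)=C_0+\lambda C_1+\cdots$, with coefficients in $\mathcal W$, that is independent of $D+\lambda B$ over $\mathbb{C}(\lambda)$. If $C_0=cD$, subtract $c(D+\lambda B)$ and divide by $\lambda$. This lowers the order of vanishing of $C(\lambda)\wedge(D+\lambda B)$ at zero, so after finitely many repetitions we have $C_0\notin\mathbb{C}D$. We derive a contradiction in three steps. By (a), different elements of $S$ never contribute to the same component below.

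Call a link $I=\{i,i+1\}$ \emph{active} at $x\in S$ if $x_{i+1}=0$. In that case $\Psi_1(x^I)=-B_I/D(x^I)\ne0$, where $B_I\coloneqq\langle x^I|B|x\rangle$. We use repeatedly that a matrix element of an operator in $\mathcal W$ that flips two bits depends only on the values of those bits.

\emph{Step 1: $C_0$ is diagonal.} At order zero, $C_0|x\rangle=0$ for all $x\in S$. By (b), all elements of $C_0$ that flip two bits vanish. Let $e_i(z)\coloneqq\langle z^i|C_0|z\rangle$. This function vanishes on $S$, and for each value of $z_i$ it is affine in the other bits.

Let $I=\{j,j+1\}$ be active at $x$ and disjoint from $\{i-1,i,i+1\}$. The component of $C_0\Psi_1+C_1\Psi_0=0$ at $x^{I\cup\{i\}}$ reads $e_i(x^I)\Psi_1(x^I)=0$. Hence $e_i(x^I)=e_i(x)=0$. By (b), this applies to both values of $x_j$, for each value of $x_i$. The sum and the difference of the coefficients of $z_j$ and $z_{j+1}$ in $e_i$ therefore vanish. Thus $e_i$ depends only on the bits $i-2,\dots,i+2$, and (b) gives $e_i=0$. We conclude that
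\begin{equation}
C_0=D'=\text{const}+\sum_aD'_as_a+\sum_{a<b}D'_{ab}s_as_b,
\end{equation}
and that $D'$ vanishes on $S$.

\emph{Step 2: $D'$ has short range.} If $I$ is active at $x$, the first-order equation at $x^I$ is
\begin{equation}\label{eq:first}
D'(x^I)\Psi_1(x^I)+\langle x^I|C_1|x\rangle=0.
\end{equation}
Let $I=\{i,i+1\}$ and $I'=\{j,j+1\}$ be active at $x$, with $j\ge i+3$, and put $y=x^{I\cup I'}$. Since $D(y)=D(x^I)+D(x^{I'})$, summing over the two orders of the moves gives $\Psi_2(y)=\Psi_1(x^I)\Psi_1(x^{I'})$. The second-order equation at $y$ is
\begin{equation}
D'(y)\Psi_2(y)+\langle x^I|C_1|x\rangle\Psi_1(x^{I'})+\langle x^{I'}|C_1|x\rangle\Psi_1(x^I)=0.
\end{equation}
With \eqref{eq:first}, this gives $D'(y)-D'(x^I)-D'(x^{I'})+D'(x)=0$, that is, $\sum_{a\in I,\,b\in I'}D'_{ab}s_as_b=0$ at $x$. All four values of $(s_i,s_j)$ occur by (b), so the four coefficients vanish. Hence $D'_{ab}=0$ whenever $b-a\ge4$.

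\emph{Step 3: $D'$ is a multiple of $D$.} Equation~\eqref{eq:first} says that
\begin{equation}
D'(x^I)-D'(x)=p\,\big(D(x^I)-D(x)\big),
\end{equation}
where $p$ depends only on $I=\{i,i+1\}$ and $x_i$. Both sides involve only the bits $i-3,\dots,i+4$. By (b), the identity holds for every string with $x_{i+1}=0$.

For $a\in I$, let $\ell_a$ and $\ell'_a$ be the coefficients of $s_a$ in $D$ and $D'$, omitting the term $s_is_{i+1}$. Thus $\ell_i=D_i+s_{i-1}$ and $\ell_{i+1}=D_{i+1}+s_{i+2}$, with $s_0=s_{n+1}=0$. The two values of $x_i$ give $\ell'_{i+1}\pm\ell'_i=p^\pm(\ell_{i+1}\pm\ell_i)$. Equivalently, there are constants $p_i,r_i$ with
\begin{equation}
\ell'_i=p_i\ell_i+r_i\ell_{i+1},\qquad\ell'_{i+1}=p_i\ell_{i+1}+r_i\ell_i.
\end{equation}
Comparing coefficients for consecutive links gives $r_i=D'_{i,i+2}=r_{i+1}$. The link $\{1,2\}$ gives $D'_{2,4}=0$, so all $r_i$ vanish. Next, $p_iD_{i+1}=D'_{i+1}=p_{i+1}D_{i+1}$, so all $p_i$ equal one number $p$. For every pair of sites, some link contains exactly one of them. Hence all non-constant coefficients of $D'-pD$ vanish. Since this function vanishes on $S$, we get $C_0=pD$, a contradiction.
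\end{proof}

\begin{lemma}[Generic Eigenvectors]\label{lem:generic}
For all large $n$ and almost every $H\in\mathcal V$, each eigenvalue $E$ of $H$ is simple, and its eigenvector has annihilator $\mathbb{C}(H-E)$.
\end{lemma}

\begin{proof}
The polynomial $\det(xI+H)$ on $\mathbb{C}\times\mathcal V_{\mathbb{C}}$ is irreducible. Indeed, it is monic in $x$, so any factorization would persist on the family $H=\sum_i(|1\rangle\langle0|_i+t_i|0\rangle\langle1|_i)$. There the $2^n$ roots $\sum_i\pm\sqrt{t_i}$ are distinct and conjugate over $\mathbb{C}(t_1,\dots,t_n)$. The singular matrices in $\mathbb{C}I\oplus\mathcal V_{\mathbb{C}}$ thus form an irreducible variety of dimension $\dim\mathcal V$.

For a singular $A$, the adjugate $\operatorname{adj}A$ has range $\ker A$ if this kernel is one-dimensional, and it is zero otherwise. Consider the singular $A$ for which the map $C\mapsto C\operatorname{adj}A$ on $\mathcal W$ has a kernel of dimension at least two. They form an algebraic subset, which is proper by Lemma~\ref{lem:example} and hence has dimension less than $\dim\mathcal V$. Its projection to $\mathcal V_{\mathbb{C}}$ lies in the zero set of a non-zero polynomial, which meets $\mathcal V$ in a null set. For $H$ outside this set, take $A=H-E$.
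\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $H$ satisfy Lemma~\ref{lem:generic} and have all Pauli coefficients in $\mathcal V$ non-zero. Let $\gamma>0$ be its smallest level spacing. Given $\theta$, take $\psi$ from \eqref{eq:vec}, and let $\Pi$ project onto an eigenvector of $H$ whose eigenvalue is nearest to $f(\theta)$. All other eigenvalues are at distance at least $\gamma/2$ from $f(\theta)$, so
\begin{equation}
\big\|\,|\psi\rangle\langle\psi|-\Pi\,\big\|=\|(I-\Pi)\psi\|\le2\nu(\theta)/\gamma.
\end{equation}
Since $G(\theta)$ commutes with $|\psi\rangle\langle\psi|$, it follows that
\begin{equation}\label{eq:semi}
\|[G(\theta),\Pi]\|\le4\sqrt J\,\gamma^{-1}\nu(\theta)\|\theta\|.
\end{equation}
For each of the finitely many projections $\Pi$, the left-hand side is a seminorm in $\theta$. By Lemma~\ref{lem:generic} and tracelessness, it vanishes exactly when $G(\theta)\in\mathbb{R}H$.

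If $H$ is not in the span of the generators, these seminorms are norms. Then \eqref{eq:semi} bounds $\nu$ below by a positive constant, for $\theta\ne0$ and by continuity at zero. Since $\nu^2\le\langle(H-E_0)^2\rangle\le2\|H\|(f-E_0)$, we obtain (i).

If $H=G(h)$, each seminorm is at least a positive constant times the distance from $\theta$ to $\mathbb{R}h$. Then \eqref{eq:semi} gives $\kappa<\infty$. Finally, $\|h\|_1$ is at least the sum of the moduli of the Pauli coefficients of $H$, which exceeds $\|H\|$ by \eqref{eq:anti}. Hence $q>0$, and (ii) follows.
\end{proof}

\end{document}
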